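# Identifiability of Identifiability for Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model property cannot be learned when two models with the same data distribution disagree on it. One may still hope to learn whether the distribution at hand is of this kind, as the essential graph does for the edges of a Bayesian network. We show that this is impossible for PCTL properties of probabilistic automata. Our main theorem determines the sets of memoryless sources on which the data can leave a PCTL formula undecided: they are exactly the computable unions of semialgebraic sets. For example, there is a formula whose truth value is fixed by the traces of a coin if and only if the bias is irrational. No learner, computable or not, can tell in the limit whether this formula is identifiable. With hidden states the same happens for the property that a given action is always enabled. In contrast, identifiability can be learned whenever no probability operator occurs inside an unbounded until.

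## 1 Introduction

Suppose that a probabilistic automaton has been learned from the traces of a system, and that a model checker reports a violated specification. The user will want to know whether this is a finding about the system or an accident of the learning algorithm. For linear-time properties of deterministic automata, Mao et al. [15] prove that such reports are correct in the limit. For the branching-time logic PCTL and non-deterministic automata, Jaeger [12] shows that they need not be, because automata with the same trace distribution can disagree.

Such a disagreement concerns particular distributions. At others, all automata that fit the data may give the formula the same truth value. We then call the formula *compelled*, borrowing a term from Bayesian networks [6], which are the second main example in [12]. Edge directions are not identifiable in general. But for networks faithful to their distribution, the PC algorithm [19] learns the essential graph, which tells the user which directions are compelled. This suggests the question of the present paper: *can one learn from traces which PCTL properties are compelled?*

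The usual obstacle is absent. Being compelled depends only on the data distribution, so no pair of indistinguishable models can give a negative answer. Koopmans and Reiersøl [14] made this observation for structural models, and regarded identifiability as open in principle to statistical test. Canay, Santos and Shaikh [5] showed that certain nonparametric identification conditions admit no nontrivial test with uniform size control. We ask only for pointwise consistency, and find that even this fails on the tosses of a single coin.

Two algorithmic results are close to ours. Zubia and Jansen [20] decide in polynomial space whether a given hidden Markov model is identifiable within a semialgebraic family of fixed size. Chodil and Kučera [7] prove that finite satisfiability of PCTL is undecidable. We use their device of storing numbers in next-step probabilities and relating them by two-step formulas. Undecidability does not settle our question, since a learner need not be computable. We need computations that leave no mark on the traces, and yet have exact access to an unknown real parameter of the trace distribution. The step from there to non-identifiability is topological, in the tradition of Cover [9] and Dembo and Peres [10].

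Section 2 introduces compelled properties. Section 3 gives the exact characterization for memoryless sources. Section 4 derives non-identifiability, also for an elementary specification. Section 5 shows that the nesting of operators in that specification is necessary for the failure.

## 2 Compelled Properties

Let $\Sigma$ be a finite alphabet containing distinct letters $a,b$. An *automaton* $M=(Q,q_0,\ell,T)$ has a finite state set $Q=\{1,\dots,|M|\}$, an initial state $q_0$, a labeling $\ell:Q\to\Sigma$, and a real stochastic matrix $T$. We call $(Q,q_0,\ell)$ its *shape*. Several successors of a state may carry the same letter, so this is the class $\mathcal M^{nd}$ of [12]. We write $P_q,E_q$ for probability and expectation from state $q$, and $P_M$ for the distribution of the trace $\ell(q_0)\ell(q_1)\cdots$. We write $M\sim N$ if $P_M=P_N$.

PCTL formulas [1] are built from letters by Boolean connectives and the operators $P_{\bowtie c}\bigcirc\phi$, $P_{\bowtie c}(\phi\,U^{\le k}\psi)$ and $P_{\bowtie c}(\phi\,U\psi)$, where $\bowtie$ is a comparison and $c$ is rational. They are evaluated at $q_0$. We abbreviate $\mathit{true}\,U^{\le k}\phi$ by $\Diamond^{\le k}\phi$, and $P_{=0}(\mathit{true}\,U\neg\phi)$ by $P_{=1}\Box\phi$. The latter says that $\phi$ holds in all reachable states.

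**Definition 1.** A formula $\phi$ is *compelled* at $M$ if it has the same truth value in all automata $N\sim M$. Otherwise it is *ambiguous* at $M$. The Boolean model feature $\mathit{Comp}_\phi$ is true of $M$ iff $\phi$ is compelled at $M$.

Let $\Delta$ be the set of strictly positive distributions on $\Sigma$. For $p\in\Delta$, the *memoryless source* $C_p$ has one state for each letter, starts in $a$, and always moves to $x$ with probability $p_x$. Put
$$\mathit{Amb}(\phi)=\{p\in\Delta\mid \phi\text{ is ambiguous at }C_p\}.$$
When $\Sigma=\{a,b\}$ we call $C_p$ a *coin* and identify $p$ with $p_a$.

*Example 1.* Non-identifiability is shown in [12] with $\phi_1=P_{>0.4}\bigcirc P_{>0.9}\bigcirc a$. In an automaton equivalent to the coin $C_p$, the random variable $V=P_{q_1}(\bigcirc a)$ has mean $p$. Every finitely supported law on $[0,1]$ with mean $p$ occurs: draw $V$ independently of the letter at time 1, and use it for the letter at time 2. The formula says that $P(V>0.9)>0.4$. It can be true iff $p>0.36$, and false iff $p\le0.94$. Thus $\mathit{Amb}(\phi_1)=(0.36,0.94]$.

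A dataset of size $n$ consists of $n$ independent traces, cut off at independent random lengths. The length distribution is fixed, with unbounded support and finite mean $\bar l$. Hence the distribution $\bar P_M$ of one sample string determines $P_M$.

**Definition 2.** A *learner* is any function from datasets to truth values. It *identifies* a Boolean model feature $X$ on a class of automata if, for every $M$ in the class, the probability that it returns $X(M)$ tends to 1 as $n\to\infty$. As in [12], a set of features is *consistently $\sigma$-identifiable* for a score $\sigma$ if, for each feature $X$ in the set and each $M$, the probability that all maximizers of $\sigma(\cdot,D)$ agree with $M$ on $X$ tends to 1.

A score yields a learner by choice of a maximizer. Negative results for learners therefore hold for all scores.

A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. By Tarski's theorem, quantifiers over the reals can be effectively eliminated from such definitions [2]. For fixed shapes, the following conditions on the transition matrices are effectively semialgebraic.

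- $M\sim N$, since it suffices to compare prefixes of length at most $|M|+|N|$ [17].
- $M\models\phi$. After a case distinction on the positive transitions and on the states satisfying each subformula, all relevant probabilities are unique solutions of linear systems [1].

We also use rational series [3]. For $\mathbb K\in\{\mathbb Q,\mathbb R_+\}$, a function on words is *$\mathbb K$-rational* if it has the form $w\mapsto\alpha A_w\beta$, where $A_w=A_{w_1}\cdots A_{w_n}$ and all vectors and matrices have entries in $\mathbb K$. These functions include the indicators of regular languages. They are closed under pointwise sum and product, under concatenation product, and under the star of series that vanish on the empty word.

## 3 Ambiguity on Memoryless Sources

**Definition 3.** A set $S\subseteq\Delta$ is *enumerable* if it is the union of a computable sequence of semialgebraic sets.

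These are the halting sets of Blum–Shub–Smale machines with rational constants [4].

**Theorem 1.** *A set $S\subseteq\Delta$ equals $\mathit{Amb}(\phi)$ for some PCTL formula $\phi$ over $\Sigma$ if and only if $S$ is enumerable.*

The proof uses three lemmas. The first turns membership in $S$ into the existence of a finite experiment with prescribed expectations. Here $E_p$ denotes expectation over independent letters with law $p$.

**Lemma 1.** *For every enumerable $S$ there is a computable sequence of numbers $m_n\ge1$ and functions $F_n,G_n:\Sigma^{m_n}\to\{-1,0,1\}$ such that*
$$S=\{p\in\Delta\mid \exists n:\ E_pF_n=0,\ E_pG_n>0\}.\tag{1}$$

*Proof.* A semialgebraic set is effectively a finite union of sets $\{f=0,g_1>0,\dots,g_r>0\}$, since equations can be merged by summing squares. The open set defined by the inequalities is the union of the rational open balls it contains, and containment is decidable. Hence $S=\bigcup_n\{p\in\Delta\mid f_n(p)=0,\ g_n(p)>0\}$ for a computable sequence of integer polynomials. Idle steps of the enumeration contribute the pair $(0,0)$.

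Using $\sum_xp_x=1$, make $f_n,g_n$ homogeneous of a common degree $d$. Choose $k\ge1$ so that $2^k$ bounds the absolute values of their coefficients, and put $m_n=d+2k$. For each monomial of $f_n$, with coefficient $c$, fix a word $u\in\Sigma^d$ whose probability is that monomial. Let $F_n$ equal the sign of $c$ on $|c|$ of the words in $u\{ab,ba\}^k$. Let $F_n$ be zero on all remaining words. Then $E_pF_n=(p_ap_b)^kf_n(p)$. Define $G_n$ likewise. ∎

The second lemma shows that PCTL can impose linear constraints on labels that are invisible in the traces.

**Definition 4.** A *specification* consists of a finite set $\Lambda$ of labels, a subset $\Lambda_0$, a map $\mathrm{let}:\Lambda\to\Sigma$, and finitely many constraints $(\lambda,f,\bowtie)$, where $\lambda\in\Lambda$, $f:\Lambda^2\to\mathbb Q$ and ${\bowtie}\in\{=,>\}$. An automaton $H$ over $\Lambda$, with trace $L_0L_1\cdots$, is a *solution at $p$* if

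- $L_0\in\Lambda_0$;
- $\mathrm{let}(L_1),\mathrm{let}(L_2),\dots$ are independent with law $p$;
- $E_hf(L_1,L_2)\bowtie0$ for every constraint $(\lambda,f,\bowtie)$ and every reachable state $h$ labeled $\lambda$.

**Lemma 2.** *For every specification there is a PCTL formula $\phi$ over $\Sigma$ such that, for all $p\in\Delta$, $\phi$ is false in $C_p$, and $\phi$ is true in some $N\sim C_p$ iff the specification has a solution at $p$.*

*Proof.* An automaton can draw a letter one step early without changing its traces. We encode labels by the probability of doing so.

Scale the functions $f$ to take integer values in $[-K,K]$, for an integer $K\ge1$. A *tag* is an element $(\lambda',\lambda,i,r)$ of $\Theta=\Lambda^2\times\mathbb Z_3\times\mathbb Z_{2K}$. Its components are the previous label, the current label, a clock, and a residue. Give the tags distinct rational codes $c_\tau\in(0,1)$, and for $X\subseteq\Theta$ put
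$$\mathit{knows}=\bigvee_{x\in\Sigma}P_{=1}\bigcirc x,\qquad [X]=\bigvee_{\tau\in X}P_{=c_\tau}\bigcirc\mathit{knows}.$$
A state *has tag* $\tau$ if it satisfies $[\{\tau\}]$. It has at most one tag. For $\tau=(\lambda',\lambda,i,r)$, $x\in\Sigma$ and $j\in\mathbb Z_{2K}$ define
$$Y_{\tau,x}=\{(\lambda,\mu,i+1,r')\mid \mathrm{let}(\mu)=x\},$$
$$X_{f,i,j}=\{(\mu,\mu',i+2,r')\mid ((r'+j)\bmod 2K)<K+f(\mu,\mu')\}.$$
Let $\chi_\tau$ be the conjunction of
$$P_{=1}\bigcirc\Big(\neg[\Theta]\wedge\bigvee_{x}\big(x\wedge P_{=1}\bigcirc[Y_{\tau,x}]\big)\Big)\tag{2}$$
and, for all $j$ and all constraints $(\lambda,f,\bowtie)$ on the current label of $\tau$,
$$P_{\bowtie1/2}\,\Diamond^{\le4}[X_{f,i,j}].\tag{3}$$
With $\Theta_0$ the set of tags whose current label is in $\Lambda_0$, let
$$\phi=[\Theta_0]\wedge P_{=1}\Box\bigwedge_\tau\big([\{\tau\}]\to\chi_\tau\big).$$
No state of $C_p$ satisfies $\mathit{knows}$, so $\phi$ is false in $C_p$.

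Suppose that $N\sim C_p$ satisfies $\phi$. By (2), its runs visit tagged states exactly at even times. Let $H$ consist of the reachable tagged states, with their current labels and the two-step transition probabilities. By (2), $\mathrm{let}(L_n)$ is the letter of $N$ at time $2n-1$, so these letters are independent with law $p$.

From a state with clock $i$, the event in (3) says that the tag after exactly four steps lies in $X_{f,i,j}$. That tag has the form $(L_1,L_2,i+2,r')$, so it lies in $X_{f,i,j}$ for exactly $K+f(L_1,L_2)$ values of $j$. Summing (3) over $j$ gives $K+E_hf(L_1,L_2)\bowtie K$. Thus $H$ is a solution.

Conversely, let $H$ be a solution. Extend its states to record the previous label, the time modulo 3, and a residue drawn uniformly and independently at each step. Each state $h$ then determines a tag $\tau(h)$. The automaton $N$ has *even* states $(h,y)$ with letter $y\in\Sigma$, and *odd* states $\langle h,k\rangle$ with letter $\mathrm{let}(\ell(h))$, where $k\in\Sigma\cup\{\bot\}$. It starts in $(h_0,a)$ and moves as follows.

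- From $(h,y)$ it goes to $\langle h',k\rangle$, with $h'$ drawn as in $H$. Independently, $k$ is drawn from $p$ with probability $c_{\tau(h)}$, and is $\bot$ otherwise.
- From $\langle h',k\rangle$ it goes to $(h',k)$ if $k\ne\bot$, and otherwise to $(h',y)$ with $y$ drawn from $p$.

The letters at positive even times are independent of each other and of the run of $H$, and have law $p$. So $N\sim C_p$.

An odd state satisfies $\mathit{knows}$ iff $k\ne\bot$, so $(h,y)$ has tag $\tau(h)$. All successors of an odd state have the same outgoing transitions. Its probability of $\bigcirc\mathit{knows}$ is therefore 0 or 1, and it has no tag. This gives (2). Since the residues are uniform and independent of the labels, the probability in (3) is $(K+E_hf(L_1,L_2))/(2K)$ for every $j$. This gives (3), and $N\models\phi$. ∎

It remains to make a specification verify (1). Two kinds of unintended solution must be excluded. Hidden choices might be correlated with future letters, and different branches might perform parts of different experiments. We exclude the first by a martingale, and the second by a nonnegative error whose expectation must vanish.

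**Lemma 3.** *For every enumerable $S$ there is a specification that has a solution at $p$ iff $p\in S$.*

*Proof.* Take $m_n,F_n,G_n$ from Lemma 1. Over the alphabet $\Gamma=\{\mathsf{start},\mathsf{inc},\mathsf{test}\}\cup\Sigma\cup\{-1,0,1\}^2$ consider the decidable language
$$\mathcal L=\{\mathsf{start}\ \mathsf{inc}^n\ \mathsf{test}\ \xi\ (F_n(\xi),G_n(\xi))\mid n\ge0,\ \xi\in\Sigma^{m_n}\}.$$
We encode it by a rational series, using a classical method [18]. Let $\mathrm{num}(u)$ be the value of $u\in\Gamma^*$ as a numeral in base $|\Gamma|+1$ with nonzero digits. By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set of natural numbers is Diophantine [16]. So there is an integer polynomial $J$ with
$$u\in\mathcal L\iff\exists n_1,\dots,n_k\in\mathbb N:\ J(\mathrm{num}(u),n_1,\dots,n_k)=0.$$
Take new symbols $W=\{\mathsf w_1,\dots,\mathsf w_k\}$. For $w\in(\Gamma\cup W)^*$, let $w_\Gamma$ be its projection to $\Gamma$, and put
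$$\mathit{err}(w)=J(\mathrm{num}(w_\Gamma),|w|_{\mathsf w_1},\dots,|w|_{\mathsf w_k})^2+\mathbf 1[w\notin\Gamma^*W^*].$$
Then $\mathit{err}\ge0$, all its zeros lie in $\mathcal LW^*$, and it has a zero in $uW^*$ for each $u\in\mathcal L$.

Numerals and symbol counts are updated by affine maps, so they are $\mathbb Q$-rational. Hence so is $\mathit{err}$. After rescaling a representation, of dimension $d$ say, we have
$$\alpha A_w\beta=\rho^{|w|}\mathit{err}(w),$$
with all entries rational, $\rho>0$, $\|\beta\|_\infty\le1$, and $\|A_\gamma\|_\infty\le1/2$ for every symbol $\gamma$.

*The specification.* A label consists of a letter $\mathrm{let}\in\Sigma$, a control symbol $\mathrm{ctl}\in\Gamma\cup W\cup\{\mathsf{end}\}$, and a sign vector in $\{-1,1\}^{d+3}$. If the control symbol belongs to $\Sigma$, it must equal the letter. The initial labels are those with control symbol $\mathsf{start}$.

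For a state $h$, write the expected sign vector of $L_1$ as
$$(v(h),z(h),y(h))\in[-1,1]^d\times[-1,1]\times[-1,1]^2.$$
If $h_1$ is the next state, then $E_h(v,z,y)(h_1)$ is the expected sign vector of $L_2$. The following requirements are therefore constraints in the sense of Definition 4.

- **(C1)** $P_h(\mathrm{let}(L_1)=x)=P_h(\mathrm{let}(L_2)=x)$ for all $x\in\Sigma$.
- **(C2)** $z(h)>0$. If $\mathrm{ctl}(h)\ne\mathsf{end}$, then $z(h)=\frac12E_hz(h_1)$.
- **(C3)** If $\mathrm{ctl}(h)=\mathsf{end}$, then $v(h)=\beta$. Otherwise $v(h)=A_{\mathrm{ctl}(h)}E_hv(h_1)$.
- **(C4)** If $\mathrm{ctl}(h)\in\{-1,0,1\}^2$, then $y(h)=\mathrm{ctl}(h)$. If $\mathrm{ctl}(h)\in\Sigma\cup\{\mathsf{test}\}$, then $y(h)=E_hy(h_1)$.
- **(C5)** If $\mathrm{ctl}(h)=\mathsf{start}$, then $\alpha v(h)=0$. If $\mathrm{ctl}(h)=\mathsf{test}$, then $y_1(h)=0$ and $y_2(h)>0$.

*A solution at $p$ implies $p\in S$.* Let $h_0h_1\cdots$ be the run of a solution. Fix $x\in\Sigma$, and let $Z_n$ be the probability, given $h_n$, that the next letter is $x$. By (C1), $(Z_n)$ is a bounded martingale, so it converges almost surely to some $Z_\infty$. The variables $\mathbf 1[\mathrm{let}(L_{n+1})=x]-Z_n$ are bounded martingale differences, so their averages tend to 0 almost surely. The frequency of $x$ tends to $p_x$. Hence $Z_\infty=p_x$, and
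$$Z_n=E[Z_\infty\mid h_0,\dots,h_n]=p_x.$$
By the Markov property, the future letters are independent with law $p$ *from every reachable state*.

If $\mathsf{end}$ could not be reached from some reachable state $h$, then (C2) would give $0<z(h)\le2^{-n}$ for all $n$. So $\mathsf{end}$ can always be reached. Let $\zeta$ be the first time at which it occurs, and $w$ the word of control symbols before that time. Iterating (C3) $n$ times leaves a remainder of norm at most $2^{-n}$. Thus $v(h_0)=E[\mathbf 1_{\zeta<\infty}A_w\beta]$, and (C5) gives
$$0=\alpha v(h_0)=E\big[\mathbf 1_{\zeta<\infty}\,\rho^{\zeta}\mathit{err}(w)\big].\tag{4}$$
Hence every value of $w$ that has positive probability lies in $\mathcal LW^*$.

Choose a path of positive probability to $\mathsf{end}$. Its control word begins with $\mathsf{start}\ \mathsf{inc}^n\ \mathsf{test}$ for some $n$. Let $h$ be the state at the end of this prefix. Every continuation from $h$ of positive probability can be prolonged to $\mathsf{end}$. Its next control symbols must therefore be $\xi\,(F_n(\xi),G_n(\xi))$, for this same $n$, where $\xi$ consists of the next $m_n$ letters. By (C4), $y(h)=(E_pF_n,E_pG_n)$. Now (C5) and (1) give $p\in S$.

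*If $p\in S$, there is a solution at $p$.* Choose $n$ as in (1). Take an automaton that draws independent letters with law $p$ and remembers the control symbols it has written. It writes $\mathsf{start}\ \mathsf{inc}^n\ \mathsf{test}$, copies the next $m_n$ letters $\xi$, and writes $(F_n(\xi),G_n(\xi))$. It then writes a word in $W^*$, fixed for each $\xi$, that makes $\mathit{err}$ vanish. After that it writes $\mathsf{end}$ forever and remembers only the current letter.

This automaton is finite, and acyclic before $\mathsf{end}$. Define $v,z,y$ backwards from (C2)–(C4), taking $z=1$ at $\mathsf{end}$ and $y=0$ where it is unconstrained. All values lie in $[-1,1]$.

Finally add the signs. On leaving a state, draw a sign vector whose mean is the value $(v,z,y)$ of that state, independently of the successor. Store it in the label of the successor, without letting it affect later transitions. Then (C1)–(C4) hold by construction. Condition (C5) holds because $\mathit{err}(w)=0$ on all runs, and by the choice of $n$. ∎

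*Proof of Theorem 1.* A point $p$ belongs to $\mathit{Amb}(\phi)$ iff there are $N,N'\sim C_p$ with $N\models\phi$ and $N'\not\models\phi$. For each pair of shapes this condition on $p$ is effectively semialgebraic, so $\mathit{Amb}(\phi)$ is enumerable.

Conversely, for enumerable $S$, Lemmas 2 and 3 give a formula that is false in every $C_p$, and true in some $N\sim C_p$ exactly when $p\in S$. ∎

The implication from $N\models\phi$ to $p\in S$ did not use that $N$ is finite. The constructed formulas therefore keep their ambiguity sets if countably infinite automata are admitted in Definition 1.

*Example 2.* The rational and the algebraic numbers in $(0,1)$ form enumerable sets. So one formula is compelled at exactly the coins with irrational bias, and another at exactly those with transcendental bias. The set $\{1/(e+1)\mid\text{Turing machine }e\ge1\text{ halts}\}$ gives a fixed formula for which it is undecidable whether it is compelled at a given rational coin.

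## 4 Non-Identifiability

We first record the topological obstruction (cf. [9, 10]).

**Proposition 1.** *Let $(M_t)$ be a family of automata indexed by an open interval, with $\bar P_{M_t}(w)$ continuous in $t$ for each $w$. If a Boolean feature is true for a dense set of $t$ and false for a dense set of $t$, then no learner identifies it on this family.*

*Proof.* By Scheffé's lemma, the distribution of a dataset of size $n$ is continuous in $t$ in total variation. So the probability that a learner returns *true* is continuous in $t$. Identification would make the nowhere continuous indicator of the feature a pointwise limit of continuous functions. By Baire's theorem, such a limit has points of continuity [13]. ∎

Part (a) of the next result answers our question. Part (b) shows that a difficulty remains if one is willing to ignore null sets of coins.

**Corollary 1.** *Let $\Sigma=\{a,b\}$.*

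*(a) There is a PCTL formula $\phi$ such that no learner identifies $\mathit{Comp}_\phi$ on the class of coins. In particular, $\{\mathit{Comp}_\phi\}$ is not consistently $\sigma$-identifiable for any score $\sigma$.*

*(b) There is a PCTL formula $\psi$ for which no learner and no computable function $n(k)$ achieve, for all $k\ge1$, an error probability below $1/k$ on $\mathit{Comp}_\psi(C_p)$ from $n(k)$ strings, when $p$ is uniform on $(0,1)$.*

*Proof.* (a) Take $\mathit{Amb}(\phi)=\mathbb Q\cap(0,1)$ and apply Proposition 1.

(b) For $e\ge1$ let $I_e=(1/(e+1),1/e)$. If machine $e$ halts after exactly $t\ge1$ steps, divide $I_e$ into $2t$ open intervals of equal length $\delta\le1/(2t)$, and put the odd-numbered ones into $S$. This defines an enumerable set. Take $\mathit{Amb}(\psi)=S$.

Coupling individual tosses shows that datasets of size $n$ from $C_p$ and $C_{p+\delta}$ have total variation distance at most $n\bar l\delta$. Suppose that $t\ge n\bar l$. For $p$ in an odd-numbered interval the correct answers at $p$ and $p+\delta$ differ, so the two error probabilities sum to at least $1/2$. The average error is then at least $|I_e|/4=1/(4e(e+1))$.

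A function $n(k)$ as in the statement would therefore bound the running time of every halting machine $e$ by $\bar l\cdot n(4e(e+1))$. This would decide the halting problem. ∎

The formulas of Theorem 1 are large and artificial. Once the source has hidden states, an ordinary specification suffices:
$$\phi_{en}=P_{=1}\Box\,P_{>0}\bigcirc s.$$
It says that the action $s$ is enabled in every reachable state.

**Theorem 2.** *Over $\Sigma=\{a,b,c,s\}$ there are automata $M_\theta$, $0<\theta<\pi$, of bounded size, such that $\phi_{en}$ is compelled at $M_\theta$ iff $\theta/\pi$ is irrational. No learner identifies $\mathit{Comp}_{\phi_{en}}$ on this family.*

Irrational rotations are a classical source of processes that have no finite automaton [11]. Here an automaton must exist for every angle, and the obstruction must appear only when $s$ is required to be enabled.

*Proof.* Put $r(k)=2^{-k}\sin^2(k\theta/2)$. For $w=a^{k_1}b\cdots a^{k_j}b\,a^{k}$ let $g(w)=\prod_{i\le j}(1-r(k_i))$. Define a distribution on traces by
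$$P_\theta(a\,w\,s^\infty)=\kappa4^{-|w|},\qquad P_\theta(a\,w\,c\,s^\infty)=\kappa4^{-|w|}g(w)\qquad(w\in\{a,b\}^*),$$
where $\kappa$ normalizes. It is continuous in $\theta$ in total variation. Call a tuple $(\alpha,B_a,B_b,\beta,\gamma)$ of nonnegative vectors and matrices a *representation* if
$$\alpha B_w\beta=1,\qquad\alpha B_w\gamma=g(w)\qquad\text{for all }w\in\{a,b\}^*.\tag{5}$$

*Every representation yields an automaton for $P_\theta$.* Delete the indices not reachable from $\alpha$. The vector $z=\sum_w4^{-|w|}B_w(\beta+\gamma)$ is then finite, because $\alpha B_uz\le4$ for every $u$. Take states $(x,i)$ labeled $x\in\{a,b\}$ for all $i$ with $z_i>0$, an absorbing $s$-state, and a $c$-state leading to it.

From $(x,i)$ move to $(y,j)$ with probability $B_y(i,j)z_j/(4z_i)$, to the $s$-state with probability $\beta_i/z_i$, and to the $c$-state with probability $\gamma_i/z_i$. A new initial state, labeled $a$, uses the mixture of these rows with weights $\alpha_iz_i/(\alpha z)$. Path probabilities telescope to give $P_\theta$. If $\beta$ is strictly positive, the automaton satisfies $\phi_{en}$.

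*The automata $M_\theta$.* The nonnegative circulant $3\times3$ matrix $R(i,j)=\frac13(1+\cos(\theta-2\pi(j-i)/3))$ has eigenvalues $1$ and $\frac12e^{\pm\mathrm i\theta}$. Hence $R^k(1,1)=\frac13+\frac23\,2^{-k}\cos k\theta$, and
$$1-r(k)=\tfrac34R^k(1,1)+\tfrac12(1-2^{-k})+\tfrac14.$$
So $g=(\sum_k(1-r(k))a^kb)^*a^*$ is $\mathbb R_+$-rational, with a dimension independent of $\theta$. Taking the direct sum with the constant series 1 gives a representation. Let $M_\theta$ be its automaton. Since $g(a)>0$, a state from the summand for $g$ is reachable. There $\beta$ vanishes, so $M_\theta\not\models\phi_{en}$.

*Rational $\theta/\pi$.* Now $\sin^2(k\theta/2)$ is periodic in $k$. Let stochastic matrices $B_a,B_b$ track the length $k$ of the current block of $a$'s modulo the period. They also keep a flag, which is set at the start of each block and survives each $a$ with probability $1/2$. On reading $b$ with the flag set, they enter an absorbing dead index with probability $\sin^2(k\theta/2)$. Then (5) holds with $\beta$ the all-ones vector and $\gamma$ the indicator of not being dead. Thus some $N\sim M_\theta$ satisfies $\phi_{en}$.

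*The converse.* Let $N\sim M_\theta$ satisfy $\phi_{en}$. On its reachable states put
$$B_x(q,q')=4T(q,q')\mathbf 1[\ell(q')=x],\qquad\beta_q=P_q(\bigcirc s)/\kappa,\qquad\gamma_q=P_q(\bigcirc c)/\kappa,$$
and let $\alpha$ indicate the initial state. This is a representation with $\beta$ strictly positive.

Let $V$ be the span of the vectors $\alpha B_w$ with $w\in(a^*b)^*$. It is invariant under each $B_a^kB_b$. By (5) and linearity, all $v\in V$ satisfy
$$vB_a^kB_b\beta=v\beta,\qquad vB_a^kB_b\gamma=(1-r(k))\,v\gamma.\tag{6}$$
The set $\{v\in V\mid v\ge0,\ v\beta=1\}$ contains $\alpha$, and it is compact because $\beta$ is strictly positive. So $v\gamma$ attains on it a maximum $C\ge1$, at some $v^*$.

The functional $v\mapsto v(C\beta-\gamma)$ is nonnegative on the nonnegative vectors of $V$. By Farkas' lemma it agrees on $V$ with $v\mapsto v\eta$ for some $\eta\ge0$. From (6),
$$v^*B_a^kB_b\eta=C-(1-r(k))C=C\,r(k).$$
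Thus $r$ is $\mathbb R_+$-rational.

By Berstel's theorem [3, Ch. 8], every pole of minimal modulus of an $\mathbb R_+$-rational power series in one variable is that modulus times a root of unity. The poles of $\sum_kr(k)t^k$ are $2$ and $2e^{\pm\mathrm i\theta}$. Hence $\theta/\pi$ is rational.

The last claim of the theorem follows from Proposition 1. ∎

## 5 Consistent Identifiability

The formula $\phi_{en}$ has a single probability operator inside a single unbounded until. We now show that some nesting of this kind is necessary.

**Definition 5.** A PCTL formula is *shallow* if no probability operator occurs in an argument of an unbounded until.

Shallow formulas include all step-bounded formulas, at any nesting depth.

**Lemma 4.** *From a shallow $\phi$ and a number $d$ one can compute a number $d'$ with the following property. If $|M|\le d$ and some $N\sim M$ satisfies $\phi$, then some such $N$ has at most $d'$ states.*

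*Proof.* Let the *type* of a trace consist of its first letter and the truth values of the unbounded untils of $\phi$. This is well defined because $\phi$ is shallow. The type of $x\omega$ is a function of $x$ and the type of $\omega$.

Following [8], form a chain $M^*$ on the pairs $(q,\tau)$ of a state of $M$ and a type with $P_q(\tau)>0$. It moves from $(q,\tau)$ to $(q',\tau')$ with probability $T(q,q')P_{q'}(\tau')/P_q(\tau)$ if $\ell(q)$ and $\tau'$ yield the type $\tau$, and with probability 0 otherwise. By telescoping, it generates $P_q(\cdot\mid\tau)$ from $(q,\tau)$.

Let $k$ be the sum of the step bounds in $\phi$, counting each $\bigcirc$ as 1. Unfold $N$ into a tree of depth $k$, keeping only transitions of positive probability. The truth of $\phi$ depends only on this tree and on the law of the type at each leaf.

For a leaf $t$, let $u$ be the word read from the root up to and including $t$. Let $\nu_t$ be the law of the type of the trace that follows $t$. Redirect $t$ into $M^*$, moving to $(q,\tau)$ with probability
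$$\nu_t(\tau)\cdot P_M(q_{k+1}=q\mid\text{the trace is }u\omega\text{ with }\omega\text{ of type }\tau).$$
Since $N\sim M$, the condition has positive probability whenever $\nu_t(\tau)>0$. The type laws at the leaves are unchanged, so $\phi$ still holds. The joint law of $(u,\tau)$, and the law of $\omega$ given $(u,\tau)$, are those of $M$. So the new automaton is equivalent to $M$.

It remains to bound the branching of the tree. Attach to each node a vector consisting of

- its trace distribution,
- the truth values of all state subformulas of $\phi$, and
- the probabilities of all path subformulas, taking bounded untils also with every smaller bound.

The trace distributions lie in the span of those obtained by emitting a word of length at most $k+1$ and then running $M^*$ from one of its states. So the vectors lie in a space whose dimension has a bound $m$ computable from $\phi$ and $d$.

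The vector of an inner node is determined by its letter and the mean of the vectors of its children. By Carathéodory's theorem, the same mean is obtained from at most $m+1$ of the children, suitably reweighted. Pruning from the bottom up preserves the vectors of all remaining nodes, and leaves a tree of computably bounded size. ∎

Call a Boolean model feature *semialgebraic* if it is so on each shape. Such features can be learned wherever the distribution determines them. This is in the spirit of [10]; we give a version in the score format of [12], with one test feature and one bias feature.

For each number of states, enumerate the integer polynomials in the transition probabilities as $f_1,f_2,\dots$, and put
$$\mathit{cost}(M)=|M|+\sum_{i\ge1}2^{-i}\,\mathbf 1[f_i(M)\ne0].$$
For $D$ of size $n$, let $\mathit{Tests}(M,D)=1$ if the relative frequency in $D$ of every string $w$ differs from $\bar P_M(w)$ by at most $n^{-1/3}$. Let it be 0 otherwise. Define
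$$\sigma(M,D)=\mathit{Tests}(M,D)/\mathit{cost}(M).\tag{7}$$
On each shape, the matrices that pass the test form a compact set, and $\mathit{cost}$ is lower semicontinuous. If some automaton passes, only finitely many shapes compete with it. If none does, the score is constant. So the maximum is always attained.

**Proposition 2.** *Let $X$ be a semialgebraic feature that is constant on the $\sim$-class of $M$. With probability tending to 1, all maximizers of (7) agree with $M$ on $X$.*

*Proof.* The variances of the relative frequencies sum to at most $1/n$. By Chebyshev's inequality, $M$ fails the test with probability at most $n^{-1/3}$. So if the claim is false, there are infinitely many $n$ with a dataset of size $n$ on which $M$ passes and some maximizer $M_n$ has $X(M_n)\ne X(M)$.

Each $M_n$ passes its test, and $\mathit{cost}(M_n)\le\mathit{cost}(N)$ for all $N\sim M$. Along a subsequence, the $M_n$ therefore have one shape and converge to an automaton $M'$. The tests imply $\bar P_{M'}=\bar P_M$. Hence $M'\sim M$ and $\mathit{cost}(M_n)\le\mathit{cost}(M')$.

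If $f_i(M')\ne0$, then $f_i(M_n)$ eventually has the sign of $f_i(M')$. If $f_j(M')=0$, then eventually $f_j(M_n)=0$, since otherwise Fatou's lemma would give $\limsup\mathit{cost}(M_n)\ge\mathit{cost}(M')+2^{-j}$. On this shape $X$ depends on finitely many signs. So eventually $X(M_n)=X(M')=X(M)$, a contradiction. ∎

**Theorem 3.** *The query space $\{\mathit{Comp}_\phi\mid\phi\text{ shallow}\}$ is consistently $\sigma$-identifiable in the class of all automata, for the score (7). For shallow $\phi$ and an automaton $M$ with rational probabilities, $\mathit{Comp}_\phi(M)$ is decidable.*

*Proof.* Apply Lemma 4 to $\phi$ and $\neg\phi$. For $M$ of a given shape, ambiguity is then witnessed within a computable finite list of pairs of shapes. Thus $\mathit{Comp}_\phi$ is effectively semialgebraic, which gives decidability. It is constant on every $\sim$-class, so Proposition 2 applies. ∎

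## 6 Conclusion

For probabilistic automata, the identifiability of a PCTL property is determined by the data distribution, but cannot in general be learned from the data. Already on memoryless sources, the set on which a formula is ambiguous can be any enumerable set.

An essential graph gives both the values of the compelled properties and the list of properties that are compelled. For automata these two tasks come apart. Since every PCTL formula is a semialgebraic feature, Proposition 2 gives one learner that is right in the limit on every compelled formula. By Corollary 1 and Theorem 2, no learner can say in the limit which formulas these are. By Theorem 3, one can do so for shallow formulas.

Our exact characterization covers only memoryless sources. Also, shallowness is sufficient for identifiability of $\mathit{Comp}_\phi$, but it is not necessary for each individual formula. A description of the ambiguity sets on all automata, and a classification of the common non-shallow specification patterns, remain open.

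## References

1. Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)
2. Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Berstel, J., Reutenauer, C.: Noncommutative Rational Series with Applications. Cambridge University Press (2011)
4. Blum, L., Shub, M., Smale, S.: On a theory of computation and complexity over the real numbers. Bulletin of the AMS 21(1), 1–46 (1989)
5. Canay, I.A., Santos, A., Shaikh, A.M.: On the testability of identification in some nonparametric models with endogeneity. Econometrica 81(6), 2535–2559 (2013)
6. Chickering, D.M.: A transformational characterization of equivalent Bayesian network structures. In: Proc. of UAI (1995)
7. Chodil, M., Kučera, A.: The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648 (2024)
8. Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification. Journal of the ACM 42(4), 857–907 (1995)
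9. Cover, T.M.: On determining the irrationality of the mean of a random variable. Annals of Statistics 1(5), 862–871 (1973)
10. Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. Annals of Statistics 22(1), 106–117 (1994)
11. Fox, M., Rubin, H.: Functions of processes with Markovian states. Annals of Mathematical Statistics 39(3), 938–946 (1968)
12. Jaeger, M.: Identifiability of model properties in over-parameterized model classes. In: Proc. of ECML PKDD (2013)
13. Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)
14. Koopmans, T.C., Reiersøl, O.: The identification of structural characteristics. Annals of Mathematical Statistics 21(2), 165–181 (1950)
15. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning probabilistic automata for model checking. In: Proc. of QEST (2011)
16. Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)
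17. Paz, A.: Introduction to Probabilistic Automata. Academic Press (1971)
18. Salomaa, A., Soittola, M.: Automata-Theoretic Aspects of Formal Power Series. Springer (1978)
19. Spirtes, P., Glymour, C., Scheines, R.: Causation, Prediction and Search. Springer (1993)
20. Zubia, M., Jansen, N.: On the computational complexity of hidden Markov model identification. arXiv:2610.09104 (2026)
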